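# Effects conditional on post-treatment events generated by networks of independent mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes are often compared only among individuals who remain free of a post-treatment event, such as death or nonadherence. This comparison has a causal interpretation if treatment and the unmeasured causes of the outcome produce the event through independent mechanisms. However, independence at every step of a causal process does not give independence overall, because two pathways can share an intermediate event. We ask how biased the comparison can then be. We consider unmeasured networks of adverse events, of any size and possibly with feedback, in which no single step is synergistic. We characterize the resulting survival probabilities by a testable inequality, and we derive the exact identified sets for survivor average causal effects and conditional separable effects. No proxy or sensitivity parameter is needed. For an outcome in $[0,1]$, the bias for a conditional separable effect is at most the *smaller* of the two arm-specific risks of the event. Under further conditions the bias has a known sign, opposite to the one commonly assumed. This follows from an extension of the van den Berg–Kahn percolation inequality. The results give an explanation of why the birth weight paradox appears in only one stratum.

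## 1. Introduction

Suppose that some participants in a randomized trial die before the outcome is assessed. Survivors in the two arms need not be comparable, because survival depends both on treatment and on unmeasured causes of the outcome [1]. The survivor average causal effect [2, 3] and the conditional separable effects [4] are well defined in this setting, but randomization does not identify them.

Piccininni and Stensrud [5] gave conditions under which these effects equal the crude contrast among survivors. Their central condition is that treatment and the unmeasured causes produce the event through independent mechanisms. Survival then follows a multiplicative model, and the unmeasured causes remain balanced among survivors.

In their model, the two pathways meet only at the post-treatment event. Biological pathways often meet earlier. Surgery and cancer can each cause thrombosis, which is sometimes fatal. Even if every arrow in this story is an independent mechanism, survival is not multiplicative. What, then, is left of the result when mechanisms are independent step by step, but we do not know how the steps are connected?

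In this work, we answer this question for arbitrary unmeasured networks. We find exactly which survival probabilities they generate (Proposition 1) and exactly which effects are compatible with a trial (Propositions 2 and 3). The bounds require only that no step is synergistic, and networks of independent mechanisms with at most four events attain them. We also give conditions under which individuals killed by treatment would have been *healthier*, without treatment, than those who survive it (Proposition 4).

The standard sharp bounds for the survivor average causal effect do not restrict how the event is generated [6, 7]. They can be narrowed by assuming a ranking of the principal strata [6, 8] or by specifying sensitivity parameters [9]. Conditional separable effects can be identified with suitable proxies [10]. Our bounds use none of these inputs. Gonçalves et al. [11] described truncation by death with a single stage of sufficient causes for survival. Results on the sign of collider bias [12–14] typically start from the way two causes interact at the collider, whereas we derive this interaction from conditions on the individual steps. Our tools come from work on cascades [15] and percolation [16, 17].

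## 2. Setup and notation

Let $A\in\{0,1\}$ be a randomized treatment, $D\in\{0,1\}$ a post-treatment event, and $Y$ an integrable outcome that may be undefined when $D=1$. We call individuals with $D=0$ survivors. Let $U$ be a discrete variable representing unmeasured causes of $D$ and $Y$. Values $u$ always range over its support. Superscripts denote potential outcomes. We write

$$s_a=\Pr(D=0\mid A=a),\qquad p_a=1-s_a,\qquad \mu_a=\mathbb E(Y\mid A=a,D=0),\qquad \Delta=\mu_1-\mu_0 .$$

Thus, $\Delta$ is the crude contrast among survivors.

Let $P_a$ be the distribution of $Y$ given $A=a$ and $D=0$, with expectation $\mathbb E_a$ and quantile function $Q_a$. For $0<t\le1$, define

$$\mathcal M_a(t)=\left[\frac1t\int_0^tQ_a(v)\,dv,\ \ \frac1t\int_{1-t}^1Q_a(v)\,dv\right].$$

This is the range of mean outcomes in subgroups that make up a fraction $t$ of the survivors in arm $a$. Formally, it is the set of values $\mathbb E_a\{\xi(Y)Y\}/t$ over functions with $0\le\xi\le1$ and $\mathbb E_a\xi(Y)=t$ [18].

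The *identified set* of an effect consists of its values in all models that satisfy the stated assumptions and reproduce the distribution of $(A,D,Y)$.

## 3. Networks of independent mechanisms

Consider a trial of surgery against no treatment, with quality of life as the outcome. Surgery causes thrombosis with probability $\lambda$. An undiagnosed cancer ($U=1$) independently causes thrombosis with probability $\gamma$. Thrombosis is fatal with probability $q$. Writing $s(a,u)=\Pr(D^a=0\mid U=u)$, we have

$$s(a,u)=1-q\{1-(1-\lambda a)(1-\gamma u)\},\qquad s(0,0)s(1,1)-s(0,1)s(1,0)=q(1-q)\lambda\gamma .$$

The multiplicative model requires the last expression to vanish. It therefore fails as soon as the shared event is sometimes, but not always, fatal.

More generally, let $\mathcal V$ be a finite set of adverse events, one of which, $d$, is the post-treatment event. Each event $j$ has a random *response function* $\phi_j$, which maps subsets of $\mathcal V$ to $\{0,1\}$. We read $\phi_j(x)=1$ as saying that, in this individual, the events in $x$ suffice to produce $j$. Each $\phi_j$ is increasing, with $\phi_j(\emptyset)=0$. Throughout, "increasing" is meant weakly and with respect to inclusion.

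If the events in $I\subseteq\mathcal V$ are initiated, the events that eventually occur form the set $C(I)$. This is the smallest $x\supseteq I$ such that $\phi_j(x)=1$ implies $j\in x$. Feedback between events is allowed.

Arm $a$ initiates a fixed set $T_a$, such as exposure to an anesthetic. The unmeasured causes initiate a random set $B$, whose joint distribution with $U$ is unrestricted. Let $\varepsilon$ denote the remaining causes of the outcome.

**Assumption 1.** *The variables $A$, $(U,B)$, $\varepsilon$ and $\phi_j$, $j\in\mathcal V$, are mutually independent. For some functions $y_0,y_1$,*

$$X^a=C(B\cup T_a),\qquad D^a=\mathbb 1(d\in X^a),\qquad Y^a=y_a(X^a,U,\varepsilon),$$

*and $(D,Y)=(D^A,Y^A)$.*

The investigator does not need to know $\mathcal V$ or the response functions. The outcome may depend in any way on treatment, on $U$, and on the events that occur. The substantive restriction is that susceptibility to each event is independent of $U$ and affects the outcome only through the events that occur.

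**Assumption 2.** *$\Pr(A=a)>0$ and $s_a>0$ for $a=0,1$.*

Let $g_j(x)=\Pr\{\phi_j(x)=0\}$ be the probability of escaping $j$ when exposed to the events in $x$.

**Assumption 3** (No synergy). *For every $j$ and all $x,x'\subseteq\mathcal V$, $\ g_j(x\cup x')\ge g_j(x)\,g_j(x')$.*

We speak of a *network of independent mechanisms* if $\phi_j(x)=\max_{i\in x}\delta_{ij}$ for independent binary variables $\delta_{ij}$. We then say that $i$ triggers $j$ with probability $\Pr(\delta_{ij}=1)$. This applies the sufficient-cause model of [5, Appendix B] at every step. It satisfies Assumption 3, with equality for disjoint sets. Assumption 3 also allows causes to be jointly less harmful than simple independent action [19] predicts.

We call the control *inert* if $T_0=\emptyset$, which implies $D^0\le D^1$. We do not assume this unless stated.

**Lemma 1.** *Let $z_a=\Pr\{d\notin C(T_a)\}$. Under Assumptions 1–3, $z_a\ge s(a,u)$ for every $u$, and on the event $D^{1-a}=0$,*

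$$\Pr(D^a=0\mid X^{1-a},U,\varepsilon)\ \ge\ z_a\ \ge\ s_a .$$

Proofs for Sections 3–5 are given in Appendix A. Lemma 1 says that a survivor of one arm, however ill, would survive the other arm with at least the probability of a randomly chosen participant. It leads to the following replacement for the multiplicative survival model.

**Proposition 1.** *Under Assumptions 1–3,*

$$s(a,u)\ \ge\ s(a,u')\,s(1-a,u)\qquad\text{for all } a,u,u'. \tag{1}$$

*Conversely, any survival probabilities that satisfy (1) and Assumption 2 are generated by a network of independent mechanisms with three events.*

Inequality (1) has a testable version. Let $W$ be a measured baseline covariate that is a function of $U$. The proof shows that (1) also holds with $W$ in place of $U$. For $a=1$, it reads

$$1-\frac{\Pr(D=0\mid A=1,W=w)}{\Pr(D=0\mid A=0,W=w)}\ \le\ \inf_{w'}\Pr(D=1\mid A=1,W=w').$$

That is, the relative loss of survival in any subgroup cannot exceed the total risk under treatment in the healthiest subgroup. By the converse, these inequalities for $a=0,1$ are the only restrictions on the distribution of $D$ given $(A,W)$.

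The exact balance of $U$ among survivors [5, Lemma 2] is replaced by bounds that involve only the observed survival probabilities.

**Lemma 2.** *Under Assumptions 1–3, for every $a$ and $u$,*

$$\Pr(U=u\mid D^a=0)\ \ge\ s_{1-a}\Pr(U=u\mid D^{1-a}=0).$$

## 4. Causal effects

The first effect concerns the always-survivors, that is, individuals who would survive in both arms.

**Definition 1.** $SACE=\mathbb E(Y^1-Y^0\mid D^0=D^1=0)$.

Our results on this effect use the cross-world content of Assumptions 1 and 3, through Lemma 1.

For the second effect, suppose that treatment has a component $A_D$ that initiates adverse events and a component $A_Y$ that acts on the outcome [4, 5]. In the surgery example, these might be the perioperative regimen and the operation itself.

**Assumption 4.** *In the trial, $A=A_D=A_Y$. If $A_D$ is set to $a'$ and $A_Y$ to $a$, the events in $X^{a'}$ occur and the outcome is $Y^{a',a}=y_a(X^{a'},U,\varepsilon)$. The value $y_a(x,u,\varepsilon)$ is the same for all $x$ that do not contain $d$.*

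The last condition excludes effects of $A_D$ on the outcome of a survivor, as does the main model in [5]. It is not needed for the $SACE$. We write $m_a(u)=\mathbb E\{y_a(\emptyset,u,\varepsilon)\}$.

**Definition 2.** $CSE(a')=\mathbb E(Y^{a',1}-Y^{a',0}\mid D^{a'}=0)$.

For example, $CSE(0)$ is the effect among survivors of an operation whose dangerous component has been removed.

## 5. Partial identification

**Proposition 2.** *Under Assumptions 1–3, the identified set of the $SACE$ consists of $\Delta$ and all values*

$$\frac{s_0s_1\,\Delta+c\,(\nu_1-\nu_0)}{s_0s_1+c},\qquad 0<c\le\min(s_0p_1,s_1p_0),\quad \nu_a\in\mathcal M_a\!\left(\frac{c}{s_ap_{1-a}}\right). \tag{2}$$

*Each value is attained by a network of independent mechanisms with at most four events. If the control is also assumed inert and $0<p_0\le p_1$, the identified set is*

$$\bigl\{\Delta-p_0(\nu-\mu_0):\ \nu\in\mathcal M_0(1/OR)\bigr\},\qquad OR=\frac{p_1s_0}{p_0s_1}.$$

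The identified set is an interval, and its endpoints are found by a search over the single number $c$. This number is the covariance of $D^0$ and $D^1$. Its range, from independence to monotonicity, has previously been postulated for sensitivity analysis [20]. Here the range follows from the model, which also limits how outcomes can differ between principal strata.

**Proposition 3.** *Under Assumptions 1–4, the identified set of $CSE(0)$ consists of the values $(s_1/s_0)\,\mathbb E_1\{w(Y)Y\}-\mu_0$, where $w$ is any function that satisfies, for some $z_0,z_1\in(0,1]$,*

$$z_0\le w\le\frac1{z_1},\qquad s_1\mathbb E_1w(Y)=s_0,\qquad s_1\mathbb E_1\max\left\{\frac1{z_1},\frac{w(Y)}{z_0}\right\}\le1. \tag{3}$$

*Each value is attained by a network of independent mechanisms with three events. If the control is also assumed inert and $0<p_0\le p_1$, the identified set is*

$$\Bigl\{\Delta-\frac{p_0}{s_0}(\nu-\mu_1):\ \nu\in\mathcal M_1(p_0/p_1)\Bigr\}.$$

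The general result for $CSE(1)$ follows by relabeling the arms and changing sign. For bounded outcomes, there is a simple summary.

**Corollary 1.** *Suppose that outcomes lie in $[0,1]$, and let $p=\min(p_0,p_1)$. Under Assumptions 1–3,*

$$|SACE-\Delta|\le\frac{2p}{1+\sqrt{1-p^2}} .$$

*Under Assumptions 1–4, $|CSE(a')-\Delta|\le p$ for $a'=0,1$. Neither bound can be replaced by a smaller function of $p$.*

The first bound is approximately $p+p^3/4$. Thus, the crude contrast is nearly unbiased whenever the event is rare in *one* arm, however common it is in the other.

### 5.1. Surgery and adherence examples

Suppose that mortality is 1% without surgery and 6% with surgery, and that quality of life is scored from 0 to 100. Under $D^0\le D^1$ alone, the $SACE$ can differ from $\Delta$ by a fraction $(p_1-p_0)/s_0$ of the scale [6], or 5.1 points. Under Proposition 2 with an inert control, the largest possible difference is a fraction

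$$p_0\left(1-\frac1{OR}\right)=\frac{p_0}{p_1}\cdot\frac{p_1-p_0}{s_0},$$

or 0.84 points. The worst-case bias is divided by the risk ratio of the event.

Next, let $D$ indicate nonadherence. In the smoking cessation trial discussed in [5], 39.9% and 22.5% of participants in the two arms were using their allocated product at four weeks [21]. These proportions sum to less than one, so the data alone do not show that anyone would adhere to both products. Under Assumptions 1–3, a fraction of at least $s_0s_1\approx9\%$ would do so, and $\Delta$ has weight at least 0.399 in (2). This does not require either product to be better tolerated by every participant.

## 6. The direction of the bias

To determine the sign of the bias, we require that there is no synergy whichever other events are already present.

**Assumption 5.** *For every $j$ and all $x,x'\subseteq\mathcal V$, $\ g_j(x\cup x')\,g_j(x\cap x')\ge g_j(x)\,g_j(x')$.*

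This is the decreasing cascade condition of Kempe et al. [15]. It implies Assumption 3, and networks of independent mechanisms satisfy it with equality. We also require that the unmeasured risk factors are independent or positively dependent.

**Assumption 6.** *$U=B$, and $\pi(b)=\Pr(B=b)$ satisfies $\pi(b\cup b')\,\pi(b\cap b')\ge\pi(b)\,\pi(b')$ for all $b,b'\subseteq\mathcal V$.*

Risk factors that cause one another can be included in the network, so Assumption 6 concerns only the initial ones.

**Proposition 4.** *Under Assumptions 1, 2, 5 and 6 with an inert control, for every function $f$ that is increasing in both arguments,*

$$\mathbb E\{f(X^0,U)\mid D^0=0,D^1=1\}\ \le\ \mathbb E\{f(X^0,U)\mid D^0=0\}\ \le\ \mathbb E\{f(X^0,U)\mid D^0=D^1=0\}.$$

*The first term is omitted if $p_0=p_1$.*

Proposition 4 is proven in Appendix B. It says that, under control, always-survivors carry at least as large a burden of adverse events as the individuals whom treatment would kill. To see why, return to the surgery example. A patient who would have a thrombosis anyway, and would survive it, cannot be killed by surgery through that pathway. The proposition shows that no arrangement of further pathways can reverse this tendency.

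Analyses of truncation by death commonly assume the opposite ranking, namely that always-survivors are the healthier group [6, 8]. Under our conditions, that ranking can hold only with equality. A strict ranking in the usual direction needs something that we have excluded, such as synergy between treatment and frailty.

**Corollary 2.** *Suppose that the conditions of Proposition 4 hold.*

*(i) If $\mathbb E(Y^0\mid X^0,U)$ equals an increasing function of $(X^0,U)$ on $D^0=0$, then $SACE\le\Delta$. For $0<p_0\le p_1$, the identified set under these assumptions is*

$$\bigl[\Delta-p_0\{\max\mathcal M_0(1/OR)-\mu_0\},\ \Delta\bigr].$$

*(ii) If Assumption 4 holds and $m_0,m_1$ are increasing, then $CSE(a')\le\Delta$ for $a'=0,1$.*

*(iii) Suppose that Assumption 4 holds. Let $W$ be a measured function of $(U,\varepsilon)$ such that $\mathbb E(W\mid U)$ is strictly increasing in $U$. If $\mathbb E(W\mid A=1,D=0)=\mathbb E(W\mid A=0,D=0)$, then $CSE(0)=CSE(1)=\Delta$.*

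The inequalities are reversed for outcomes that adverse events decrease, such as quality of life. Part (iii) places no monotonicity condition on the outcome. Because imbalances cannot cancel, balance of a single marker, even a binary one, establishes balance of all of $U$.

## 7. Why the birth weight paradox is one-sided

Let $A$ be maternal smoking, $D$ low birth weight, and $Y$ infant death. Among low-birth-weight infants, those born to smokers have lower mortality, with a rate ratio of 0.79 in the data of Hernández-Díaz et al. [22]. No such reversal is seen among heavier infants [23]. Piccininni and Stensrud [5] noted that this asymmetry agrees with their model, in which there is no collider bias when $D=0$.

Our results show that the asymmetry does not depend on the pathways being separate. Smoking and unmeasured conditions may share any number of intermediate events, such as placental dysfunction. For illustration, treat smoking as unconfounded and non-smoking as inert, and suppose that the conditions of Corollary 2(i) hold. If smoking does not prevent deaths, then $\Delta\ge SACE\ge0$. Hence, no network of this kind produces a paradox among the heavier infants.

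We can also bound the effect in the stratum where the paradox occurs. Let $\kappa_a=\mathbb E(Y\mid A=a,D=1)$. Infants with $D^1=1$ consist of those with $D^0=1$, whose risk without smoking is $\kappa_0$, and those with $D^0=0$. By Proposition 4, the risk without smoking in the second group lies between 0 and $\mu_0$. Therefore,

$$\frac{p_1\kappa_1}{p_0\kappa_0+(p_1-p_0)\mu_0}\ \le\ \frac{\mathbb E(Y^1\mid A=1,D=1)}{\mathbb E(Y^0\mid A=1,D=1)}\ \le\ \frac{p_1\kappa_1}{p_0\kappa_0}.$$

Take $\kappa_1/\kappa_0=0.79$ and the illustrative values $p_0=0.06$, $p_1=0.11$ and $\mu_0/\kappa_0=0.05$. The causal risk ratio among low-birth-weight infants of smokers then lies between 1.39 and 1.45. Under $D^0\le D^1$ alone, the same numbers allow a ratio as low as 0.81, so that even the direction of the effect is unknown.

## 8. Conclusion

When independent mechanisms share intermediate events, the crude contrast among survivors can be biased. We have determined exactly how large this bias can be over all such networks. It is controlled by the smaller of the two risks of the event, and under further conditions its sign is known.

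The assumptions need subject-matter support. They exclude events that prevent other events, and unmeasured conditions that make a complication more lethal. Measured characteristics of the latter kind can be handled by applying the results within strata. Inequality (1) offers a way to falsify the model.

## Appendix A. Proofs of main results

By a *network* we mean a finite set of events with independent, increasing response functions that vanish on $\emptyset$. Put $F(I)=\Pr\{d\notin C(I)\}$. The map $C$ is increasing, and $C(I\cup J)=C\{C(I)\cup J\}$. The function $F$ is decreasing, and $F(\emptyset)=1$.

For $Z\subseteq\mathcal V\setminus\{d\}$, define the *residual network* on $\mathcal V\setminus Z$ as follows. Its response functions are independent, and that of $j$ is distributed as $x\mapsto\phi_j(Z\cup x)$ given $\phi_j(Z)=0$. Its escape probabilities are therefore

$$g^Z_j(x)=g_j(Z\cup x)/g_j(Z).$$

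If $g_j(Z)=0$, we take the response function of $j$ to be identically zero. We write $C^Z$ for the map $C$ of this network.

The first lemma uses the threshold representation of cascades [15].

**Lemma 3.** *If two networks on the same events satisfy $g'_j\ge g_j$ for all $j$, then $F'(I)\ge F(I)$ for all $I$.*

*Proof.* Let $C_0=I$ and $C_{t+1}=C_t\cup\{j:\phi_j(C_t)=1\}$, so that $C(I)=C_n$ for $n=|\mathcal V|$. Fix $I=x_0\subseteq\dots\subseteq x_n$ and put $x_{-1}=\emptyset$. The event $\{C_t=x_t\text{ for all }t\le n\}$ is the intersection of one condition for each $j\notin I$:

- If $j\in x_t\setminus x_{t-1}$, then $\phi_j(x_{t-2})=0$ and $\phi_j(x_{t-1})=1$. This has probability $g_j(x_{t-2})-g_j(x_{t-1})$.
- If $j\notin x_n$, then $\phi_j(x_{n-1})=0$. This has probability $g_j(x_{n-1})$.

These conditions are independent, so the distribution of $C(I)$ depends only on the $g_j$. We may therefore take $\phi_j(x)=\mathbb 1\{\theta_j>g_j(x)\}$ and $\phi'_j(x)=\mathbb 1\{\theta_j>g'_j(x)\}$, with the same independent uniform variables $\theta_j$. Then $\phi'_j\le\phi_j$, and hence $C'(I)\subseteq C(I)$. ∎

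**Lemma 4.** *Suppose that Assumption 3 holds, $d\notin x$, and $\Pr\{C(I)=x\}>0$. Then, for every $J$,*

$$\Pr\{d\notin C(I\cup J)\mid C(I)=x\}\ge F(J).$$

*Proof.* We have $C(I)=x$ exactly when two conditions hold. First, $I$ produces all of $x$ in the network restricted to $x$. Second, $\phi_j(x)=0$ for every $j\notin x$. The first condition involves only the $\phi_j$ with $j\in x$. Thus, given $C(I)=x$, the set $C(I\cup J)=C(x\cup J)$ is distributed as $x\cup C^x(J\setminus x)$.

By Assumption 3, $g^x_j\ge g_j$ on subsets of $\mathcal V\setminus x$. By Lemma 3, $\Pr\{d\notin C^x(J\setminus x)\}$ is at least the probability that $J\setminus x$ fails to produce $d$ in the original network restricted to $\mathcal V\setminus x$. Every event produced there belongs to $C(J)$, so this probability is at least $F(J)$. ∎

*Proof of Lemma 1.* Since $C(T_a)\subseteq X^a$ and $U$ is independent of the response functions, $s(a,u)\le z_a$. Averaging over $u$ gives $s_a\le z_a$.

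Conditioning on $(U,B,\varepsilon)$ does not change the distribution of the response functions. Apply Lemma 4 with $I=B\cup T_{1-a}$ and $J=T_a$. Since $X^a\subseteq C(I\cup J)$, on the event $D^{1-a}=0$ we obtain

$$\Pr(D^a=0\mid X^{1-a},U,B,\varepsilon)\overset{(\mathrm L4)}{\ge}F(T_a)=z_a .$$

Averaging over $B$ gives the result. ∎

*Proof of Proposition 1.* By Lemma 1, $\Pr(D^0=D^1=0\mid U=u)\ge z_a\,s(1-a,u)$. Hence,

$$z_a\,s(1-a,u)\ \le\ s(a,u)\ \le\ z_a\qquad\text{for all }a,u. \tag{4}$$

This implies (1). Because (4) is linear in $s$, it is preserved by averaging within levels of a function $W$ of $U$.

Conversely, if (1) holds, then (4) holds with $z_a=\sup_u s(a,u)>0$. We give a construction for any $z_0,z_1\in(0,1]$ that satisfy (4). Take $\mathcal V=\{e_0,e_1,d\}$ and $T_a=\{e_a\}$, and let $e_a$ trigger $d$ with probability $1-z_a$. Fix $u$ and put

$$k=\max_a\{s(a,u)/z_a\}\le1 .$$

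Given $U=u$, let $B$ contain $d$, $e_0$ and $e_1$ independently, with probabilities $1-k$, $b_0$ and $b_1$. The probability of survival in arm $a$ is

$$k\,z_a\{1-b_{1-a}(1-z_{1-a})\}.$$

As $b_{1-a}$ ranges over $[0,1]$, this covers $[kz_0z_1,\,kz_a]$. By the definition of $k$, $s(a,u)\le kz_a$. Moreover,

$$s(a,u)\ge z_0z_1\frac{s(a,u)}{z_a}\qquad\text{and}\qquad s(a,u)\overset{(4)}{\ge}z_0z_1\frac{s(1-a,u)}{z_{1-a}},$$

so $s(a,u)\ge kz_0z_1$. We can therefore choose $b_0,b_1$ to reproduce both survival probabilities. If $z_0=1$, then $e_0$ has no consequences and we may take $T_0=\emptyset$. ∎

*Proof of Lemma 2.* Using $z_a\ge s_a$,

$$\Pr(U=u\mid D^a=0)=\frac{\Pr(U=u)\,s(a,u)}{s_a}\overset{(4)}{\ge}\Pr(U=u)\,s(1-a,u)=s_{1-a}\Pr(U=u\mid D^{1-a}=0).\quad∎$$

*Proof of Proposition 2.* Since $Y^a$ is a function of $(X^a,U,\varepsilon)$, Lemma 1 gives functions $0\le\xi_a\le1$ such that

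$$\Pr(D^{1-a}=0\mid D^a=0,Y^a=y)=s_{1-a}+p_{1-a}\,\xi_a(y). \tag{5}$$

Let $c=\Pr(D^0=D^1=0)-s_0s_1$. Integrating (5), for both values of $a$,

$$c=s_ap_{1-a}\,\mathbb E_a\xi_a(Y),\qquad \mathbb E\{Y^a\,\mathbb 1(D^0=D^1=0)\}=s_0s_1\mu_a+s_ap_{1-a}\,\mathbb E_a\{\xi_a(Y)Y\}.$$

Thus, $0\le c\le\min(s_0p_1,s_1p_0)$. If $c=0$, the last term vanishes and $SACE=\Delta$. Otherwise, put $t_a=c/(s_ap_{1-a})$. The last term equals $c\nu_a$, where $\nu_a=\mathbb E_a\{\xi_a(Y)Y\}/t_a\in\mathcal M_a(t_a)$. This gives (2).

For sharpness, fix $c,\nu_0,\nu_1$ as in (2). Choose $0\le\xi_a\le1$ with $\mathbb E_a\xi_a(Y)=t_a$ and $\mathbb E_a\{\xi_a(Y)Y\}=t_a\nu_a$. Put

$$q=\frac{p_0p_1}{p_0p_1+c}.$$

The bound $c\le s_ap_{1-a}$ is equivalent to $p_a\le q$. Take $\mathcal V=\{e_0,e_1,e,d\}$, $T_a=\{e_a\}$ and $B=\emptyset$. Let $e_a$ trigger $e$ with probability $p_a/q$, and let $e$ trigger $d$ with probability $q$. Then

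$$\Pr(D^a=1)=p_a,\qquad \Pr(e\in X^a\mid D^a=0)=\frac{p_a(1-q)}{q\,s_a}=t_a .$$

Use $\varepsilon$ to draw the outcome of a survivor in arm $a$ from $\xi_a\,dP_a/t_a$ if $e\in X^a$, and from $(1-\xi_a)\,dP_a/(1-t_a)$ otherwise. The second case has probability zero if $t_a=1$. If outcomes are defined when $D=1$, draw them from their observed distribution in that arm. This reproduces the data.

A survivor with $e\in X^a$ has $\delta_{ed}=0$ and therefore survives the other arm. The event $e\notin X^a$ depends only on $\delta_{e_ae}$, so on this event the other arm is survived with probability $s_{1-a}$. Hence (5) holds with the chosen $\xi_a$, and the $SACE$ equals (2). The value $\Delta$ is attained by taking $q=1$ and drawing survivors' outcomes from $P_a$.

With an inert control, $\Pr(D^0=D^1=0)=s_1$. Then $c=s_1p_0$, $t_1=1$ and $t_0=1/OR$, and (2) reduces to the stated form. At this value of $c$ we have $q=p_1$. The same joint distribution of $e$, $d$ and the outcomes is then obtained with $\mathcal V=\{e,d\}$, $T_0=\emptyset$ and $T_1=\{e\}$, where $U=B$ equals $\{e\}$ with probability $p_0/p_1$ and is otherwise empty. ∎

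*Proof of Proposition 3.* Let $z_a$ be as in Lemma 1. By (4), $s(0,u)$ and $s(1,u)$ vanish together. Where they do not vanish, $r(u)=s(0,u)/s(1,u)$ satisfies

$$z_0\le r(u)\le 1/z_1,\qquad s(1,u)\max\{1/z_1,\ r(u)/z_0\}\le1 .$$

Define $w(y)=\mathbb E\{r(U)\mid A=1,D=0,Y=y\}$. The first two conditions in (3) follow directly. The third follows by averaging the last inequality over $u$ and applying Jensen's inequality. Finally,

$$\mathbb E(Y^{0,1}\mid D^0=0)\overset{(\mathrm A4)}{=}\frac1{s_0}\sum_u\Pr(U=u)\,s(0,u)\,m_1(u)=\frac{s_1}{s_0}\mathbb E\{r(U)Y\mid A=1,D=0\}=\frac{s_1}{s_0}\mathbb E_1\{w(Y)Y\}.$$

For sharpness, let $w,z_0,z_1$ satisfy (3). The function $h(r)=\max(1/z_1,r/z_0)$ is affine on $[z_0,z_0/z_1]$ and on $[z_0/z_1,1/z_1]$. Draw $\tilde Y$ from $P_1$, and randomly round $w(\tilde Y)$ to an endpoint $R$ of an interval containing it, so that $\mathbb E(R\mid\tilde Y)=w(\tilde Y)$. Then $R$ takes at most three values, $s_1\mathbb ER=s_0$, and $s_1\mathbb Eh(R)\le1$. For each value $r$ of $R$, set

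$$\Pr(U=r)=s_1h(r)\Pr(R=r),\qquad s(1,r)=1/h(r),\qquad s(0,r)=r/h(r).$$

Give the remaining probability to a further value of $U$ with zero survival in both arms. These probabilities satisfy (4), so the construction in the proof of Proposition 1 generates them. The marginal survival probabilities are $s_0$ and $s_1$, and $U$ given $D^1=0$ is distributed as $R$.

For survivors with $U=r$, draw the outcome under $A_Y=1$ from the distribution of $\tilde Y$ given $R=r$. Draw the outcome under $A_Y=0$ from $P_0$. Outcomes when $D=1$ are handled as before. This reproduces the data and gives the required value of $CSE(0)$.

An inert control has $z_0=1$, and for $z_0=1$ the construction has an inert control. In this case, (3) holds for some $z_1$ exactly when $1\le w\le1/s_1$ and $s_1\mathbb E_1w(Y)=s_0$. Writing $s_1w=1-p_1\xi$, these conditions become $0\le\xi\le1$ and $\mathbb E_1\xi(Y)=p_0/p_1$. The effect is then $(\mu_1-p_0\nu)/s_0-\mu_0$ with $\nu\in\mathcal M_1(p_0/p_1)$, as stated. ∎

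*Proof of Corollary 1.* By symmetry, take $p=p_0\le p_1$. For outcomes in $[0,1]$, every $\nu_a\in\mathcal M_a(t_a)$ satisfies $|\nu_a-\mu_a|\le1-t_a$. Put $v=1-t_1$, so that $c=(1-v)s_1p$. By (2),

$$|SACE-\Delta|\le\frac{c\,(2-t_0-t_1)}{s_0s_1+c}\le\frac{p(1-v^2)}{1-pv}.$$

The last expression is maximized at $v=p/(1+\sqrt{1-p^2})$, where it equals $2v$. The first inequality is attained by binary outcomes with $\mu_1=t_1$ and $\mu_0=1-t_0$. The second becomes an equality as $p_1\to1$, because $t_0\to0$.

Under Assumption 4,

$$\Delta-CSE(a')=\mathbb E\{m_{1-a'}(U)\mid D^1=0\}-\mathbb E\{m_{1-a'}(U)\mid D^0=0\}. \tag{6}$$

By Lemma 2, the total variation distance between the two distributions of $U$ is at most $p$, which gives the bound. In the network with an inert control from the proof of Proposition 2, take $m_0(U)=m_1(U)=\mathbb 1(e\in U)$. Then (6) equals $p_0(1-1/OR)$, which tends to $p$ as $p_1\to1$. ∎

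## Appendix B. A correlation inequality for networks without synergy

We use the four functions theorem [24]. It states that if $h_1,\dots,h_4$ are nonnegative functions on the subsets of a finite set, and $h_1(n)h_2(n')\le h_3(n\cup n')h_4(n\cap n')$ for all $n,n'$, then $\sum h_1\sum h_2\le\sum h_3\sum h_4$.

For a function $f$ on subsets of $\mathcal V$, define

$$G_f(I,K)=\mathbb E\bigl[f\{C(I)\}\,\mathbb 1\{d\notin C(I\cup K)\}\bigr].$$

**Lemma 5.** *Under Assumption 5, for every nonnegative increasing $f$ and all $I,J,K\subseteq\mathcal V$,*

$$G_f(I,\emptyset)\,F(J\cup K)\ \le\ G_f(I\cup J,K)\,F(I\cap J). \tag{7}$$

Taking $f=1$ and $K=\emptyset$ gives $F(I)F(J)\le F(I\cup J)F(I\cap J)$. Thus, Assumption 5 passes from the individual steps to the whole network. Mossel and Roch [25] proved an analogous statement on the additive risk scale.

Networks of independent mechanisms are directed percolation models. For them, the inequality for $F$ is the van den Berg–Kahn inequality [16; 17, Section 3], and Proposition 4 with independent risk factors can be deduced from [17, Theorem 3.2]. Our proof follows the induction in [16, 17], with Lemma 4 in place of Harris's inequality.

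The extension cannot be obtained by adding hidden events to a percolation model. For example, with three causes, $g(x)=(3/4)^{\min(|x|,2)}$ satisfies Assumption 5. In a percolation model, inclusion–exclusion would give probability $-1/8$ to the event that each of the three causes suffices alone.

*Proof of Lemma 5.* We use induction on $|\mathcal V|$. Let $Z=I\cap J$. If $d\in Z$, the left side of (7) is zero. If $Z=\emptyset$, then $F(Z)=1$, and conditioning on $C(I)$ gives

$$G_f(I\cup J,K)\ \ge\ \mathbb E\bigl[f\{C(I)\}\,\mathbb 1\{d\notin C(I\cup J\cup K)\}\bigr]\ \overset{(\mathrm L4)}{\ge}\ G_f(I,\emptyset)\,F(J\cup K).$$

These two cases cover $|\mathcal V|=1$.

Now suppose that $Z\neq\emptyset$ and $d\notin Z$. Let $N=\{j\notin Z:\phi_j(Z)=1\}$ and $\rho(n)=\Pr(N=n)$. Events belong to $N$ independently, so

$$\rho(n)\rho(n')=\rho(n\cup n')\rho(n\cap n').$$

Given $N=n$, the sets $C(H)$ for $H\supseteq Z$ are jointly distributed as $Z\cup C^Z\{(H\setminus Z)\cup n\}$. Indeed, the response functions of events outside $Z\cup n$ have their residual distributions, and those of events in $Z\cup n$ no longer matter.

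The residual network does not depend on $n$, has fewer events, and satisfies Assumption 5. Let $F^Z$ and $G^Z$ denote $F$ and $G$ for this network and the function $x\mapsto f(Z\cup x)$. Write $I',J',K'$ for $I,J,K$ with $Z$ removed, and put

$$\begin{aligned}h_1(n)&=G^Z(I'\cup n,\emptyset), & h_2(n)&=F^Z(J'\cup K'\cup n),\\ h_3(n)&=G^Z(I'\cup J'\cup n,K'), & h_4(n)&=F^Z(n).\end{aligned}$$

The four factors in (7) are, in order, $\sum_n\rho(n)h_i(n)$ for $i=1,\dots,4$. Applying the induction hypothesis to $I'\cup n$, $J'\cup n'$ and $K'$ gives

$$h_1(n)h_2(n')\le h_3(n\cup n')\,F^Z\{(I'\cup n)\cap(J'\cup n')\}\le h_3(n\cup n')\,h_4(n\cap n'),$$

where the last step holds because $F^Z$ is decreasing. The four functions theorem, applied to $\rho h_1,\dots,\rho h_4$, gives (7). ∎

*Proof of Proposition 4.* After adding a constant, we may assume $f\ge0$. Write $f_b=f(\cdot,b)$ and define

$$\begin{aligned}h_1(b)&=\pi(b)\,G_{f_b}(b,\emptyset), & h_2(b)&=\pi(b)\,F(b\cup T_1),\\ h_3(b)&=\pi(b)\,G_{f_b}(b,T_1), & h_4(b)&=\pi(b)\,F(b).\end{aligned}$$

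Lemma 5, Assumption 6 and $f_b\le f_{b\cup b'}$ give $h_1(b)h_2(b')\le h_3(b\cup b')h_4(b\cap b')$. Since $X^0=C(B)$, the four functions theorem yields

$$\mathbb E\{f(X^0,U)\,\mathbb 1(D^0=0)\}\,s_1\ \le\ \mathbb E\{f(X^0,U)\,\mathbb 1(D^1=0)\}\,s_0 .$$

Because $D^1=0$ implies $D^0=0$, this is the second inequality of the proposition. The first follows because the middle term is a weighted average of the outer terms. ∎

*Proof of Corollary 2.* (i) With an inert control, $SACE=\mu_1-\mathbb E(Y^0\mid D^1=0)$. Since $\varepsilon$ is independent of $(X^0,X^1,U)$, we may replace $Y^0$ in this expectation by $\mathbb E(Y^0\mid X^0,U)$. Proposition 4 then gives $SACE\le\Delta$, and Proposition 2 gives the lower limit.

For sharpness, use the network with an inert control from the proof of Proposition 2, with $\nu_0\ge\mu_0$. It satisfies Assumptions 5 and 6. The mean outcome of control survivors is $\nu_0$ if $e$ occurs and at most $\mu_0$ otherwise, so it is increasing.

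(ii) Apply Proposition 4 to $m_{1-a'}(U)$ in (6).

(iii) Let $\omega(U)=\mathbb E(W\mid U)$, and put $L(h)=\mathbb E\{h(U)\mid D^1=0\}-\mathbb E\{h(U)\mid D^0=0\}$. An increasing function on the support of $U$ extends to an increasing function on all subsets of $\mathcal V$, so Proposition 4 gives $L(h)\ge0$ for increasing $h$. By hypothesis, $L(\omega)=0$. Now let $h$ be arbitrary. Because $U$ takes finitely many values and $\omega$ is strictly increasing, both $\omega+\eta h$ and $\omega-\eta h$ are increasing for small $\eta>0$. Hence $L(h)=0$, and (6) gives the result. ∎
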